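# The Limits of Node Splitting: Search Lower Bounds for Every Network Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-bound search with a node-split network of width ω needs to instantiate only the split variables. It therefore visits at most $d^{\tau}$ leaves, where $d$ is the domain size and τ is the size of a smallest ω-cutset. We show that, in the worst case over parameters, this exponent has the right order on every structure. First, every graph carries a binary pairwise model that forces $2^{\tau/\mathrm{poly}(\omega)}$ leaves, even if the split network and its cost shifts are chosen optimally at each search node. Second, the same holds for sum-of-squares bounds, with the cutset taken at a polynomially larger width. This identifies the graph classes on which relaxations of fixed width always admit polynomial search trees. Finally, on graphs of bounded degree with $n$ vertices and a large constant domain size, the exponent of cost-shifted node splitting is τ up to an additive $\varepsilon n$, for all widths at once. The results concern search that instantiates variables and prunes by bounds. They do not cover search that solves independent subproblems separately.

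## 1 INTRODUCTION

A standard way to find a most probable explanation (MPE) in a network of large treewidth is branch-and-bound search with mini-bucket bounds (Dechter & Rish, 2003). Choi, Chavira, and Darwiche (2007) showed that these bounds come from exact inference in a network whose nodes have been split into clones. Such a bound becomes exact once the split variables are instantiated, so the search can be confined to them. They concluded that it has the worst-case complexity of ω-cutset conditioning (Bidyuk & Dechter, 2004).

That conclusion is an upper bound, obtained by ignoring all pruning. Pruning is the reason for computing bounds, however, and the bounds have since been tightened by cost shifting (Ihler, Flerova, Dechter, & Otten, 2012). One may therefore hope for structures on which bounding reduces the order of the exponent, whatever the parameters are.

In this paper, we prove that for fixed width there are no such structures. Let $\tau_\omega(G)$ be the least number of vertices whose deletion from a graph $G$ leaves treewidth at most ω. For each fixed ω, the best search tree for the worst binary pairwise model on $G$ has

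$$2^{\Theta(\tau_\omega(G))}$$

leaves. The degrees of $G$ are unrestricted, and $\tau_\omega(G)$ may be arbitrarily small compared with the size of $G$. The search may use any dynamic variable order, know the optimum in advance, and choose a new split network and new cost shifts at every node.

We extend this result in two directions. First, we replace node splitting by the sum-of-squares hierarchy. It follows that relaxations of fixed width admit polynomial search trees on a class of graphs exactly when the class has cutsets of logarithmic size. Second, we show that for bounded degree and large domains, the constant in the exponent is also correct, up to a small linear term.

Section 2 defines the search model and reviews earlier lower bounds. Section 3 states the main result, and Section 4 treats stronger relaxations. Section 5 gives the graph theorem on which both rest. Section 6 considers larger domains, and Section 7 concludes. The Appendix contains the proofs and an extension to arbitrary DAGs with small families.

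## 2 SEARCHING WITH SPLIT NETWORKS

A *model* on a simple graph $G=(V,E)$ is a real function

$$\theta(\mathbf x)=\sum_{v\in V}\theta_v(x_v)+\sum_{uv\in E}\theta_{uv}(x_u,x_v),$$

where each variable has $d$ values. Up to an additive constant, θ equals $\log Pr(\mathbf x,\mathbf e)$ in a Bayesian network with a root for each vertex and an observed child for each edge. The MPE task is thus to find $\theta^\star=\max_{\mathbf x}\theta(\mathbf x)$. Binary variables take the values $\pm1$. An instantiation $\mathbf z$ of $Z\subseteq V$ leaves a model $\theta^{\mathbf z}$ on $G-Z$, which includes a constant term.

**Definition 1** *A* split graph *of $G-Z$ replaces each vertex by one or more copies, and attaches each end of each edge to one copy of its vertex. A* cost shift *writes each unary term $\theta^{\mathbf z}_v$ as a sum of functions, one on each copy of $v$. Maximizing the resulting model over all assignments to the copies gives an upper bound on $\max\theta^{\mathbf z}$. We let $B_\omega(\mathbf z)$ be the infimum of these bounds over all split graphs of treewidth at most ω and all cost shifts.*

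The bound of Choi et al. (2007) uses one particular split graph and cost shift, so it is no tighter than $B_\omega$. Optimizing the shift is dual decomposition (Komodakis, Paragios, & Tziritas, 2007).

**Definition 2** *Given a bound $B$, an instantiation $\mathbf z$ is* closed *if $B(\mathbf z)\le\theta^\star$. A* $B$-certificate *is a set of closed instantiations such that every complete instantiation extends one of them.*

The leaves of a finished branch-and-bound search form a certificate, since at each leaf the bound is either exact or no better than the best solution found. A lower bound on certificates therefore holds for every variable order, value order and initial solution. Conversely, the instantiations of a smallest ω-cutset are all closed. Every model on $G$ thus has a $B_\omega$-certificate of size

$$d^{\tau_\omega(G)}. \tag{1}$$

The lower bounds for branch-and-bound that we know of concern specially chosen instances. These include parity knapsacks (Jeroslow, 1974), collections of cliques (Basu, Conforti, Di Summa, & Jiang, 2020), products of small blocks (Cheng & Basu, 2026), and instances that are easy for lift-and-project (Cornuéjols & Dubey, 2023). Lower bounds for inference on arbitrary graph families are instead stated in terms of treewidth. They either rest on complexity assumptions (Chandrasekaran, Srebro, & Harsha, 2008) or concern the size of convex formulations (Faenza, Muñoz, & Pokutta, 2018). Treewidth cannot account for (1), since $\tau_\omega$ is unbounded already on graphs of treewidth $\omega+1$.

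## 3 A LOWER BOUND FOR EVERY STRUCTURE

Our main result matches (1), with the same graph and the same width.

**Theorem 1** *There is an absolute constant α such that, for every graph $G$ and every $\omega\ge1$, some binary model on $G$ has no $B_\omega$-certificate of size less than*

$$2^{\tau_\omega(G)/(\omega+1)^\alpha}.$$

To see how a model can resist cost shifting, consider a triangle $s,u,t$ with

$$\theta(\mathbf x)=[x_s\ne x_t]-[x_s\ne x_u]-[x_u\ne x_t],$$

where brackets denote indicators. Here $\theta^\star=0$. If we split $u$, then one copy can agree with $s$ and the other with $t$, for a value of 1. Negating this assignment gives the value 1 again. A cost shift does not change the average of these two values, so the bound stays at least 1.

The example extends to any 2-connected graph. With weights taken from a generic circulation, every way of separating the edges at a vertex makes the bound inexact. Let $\nu_\omega(G)$ be the largest number of vertex-disjoint subgraphs of $G$ that each have treewidth greater than ω.

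**Proposition 1** *For every $G$ and $\omega\ge1$, some binary model on $G$ has no $B_\omega$-certificate of size less than $2^{\nu_\omega(G)}$.*

This does not suffice for Theorem 1. For fixed ω, bounded-degree expanders with $n$ vertices and logarithmic girth have $\tau_\omega=\Omega(n)$ but $\nu_\omega=O(n/\log n)$. We need a second source of error, one that does not consist of disjoint parts.

## 4 STRONGER RELAXATIONS

The second source of error affects even semidefinite bounds.

**Definition 3** *A* pseudo-expectation of level $r\ge2$ *is a linear functional $\tilde E$ on functions of degree at most $2r$ in $\pm1$ variables, with $\tilde E1=1$ and $\tilde Ef^2\ge0$ whenever $f$ has degree at most $r$. The* sum-of-squares bound *$S_r(\mathbf z)$ is the maximum of $\tilde E\theta^{\mathbf z}$ over all such functionals.*

On any $r$ variables, $\tilde E$ is the expectation of a true distribution, because the indicator of an assignment is its own square. Hence $S_r(\mathbf z)\le\sum_C\max f_C$ whenever $\theta^{\mathbf z}=\sum_Cf_C$ and each $f_C$ depends on at most $r$ variables. So $S_r$ is at least as tight as the join-graph bounds of Ihler et al. (2012) with clusters of size $r$. We also have $S_{\omega+1}\le B_\omega$; see Lemma 1 in the Appendix.

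**Theorem 2** *There is an absolute constant α such that, for every graph $G$ and every $r\ge2$, some binary model on $G$ has no $S_r$-certificate of size less than $2^{\tau_W(G)/W}$, where $W=r^\alpha$.*

Since the exponent is linear in the cutset size, we obtain an exact dichotomy.

**Corollary 1** *The following are equivalent for any class of graphs, where $n$ denotes the number of vertices.*

1. *For some fixed ω, the graphs in the class have $\tau_\omega=O(\log n)$.*
2. *For some fixed ω, all binary models on the class have $B_\omega$-certificates of polynomial size.*
3. *For some fixed $r$, all binary models on the class have $S_r$-certificates of polynomial size.*

When these conditions hold, cutset conditioning already has polynomially many leaves, with no pruning.

To prove Theorem 2, we measure error on a fixed scale. A model $\sum_vh_vx_v+\sum_{uv}J_{uv}x_ux_v$ is *normalized* if $|h_v|+\sum_u|J_{uv}|\le1$ for each $v$. Let $\mathrm{gap}_r(G)$ be the maximum of $S_r(\emptyset)-\theta^\star$ over normalized models on $G$.

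**Proposition 2** *A model attaining $\mathrm{gap}_r(G)$ has no $S_r$-certificate of size less than $2^{\mathrm{gap}_r(G)/2}$. Moreover, if $H$ is a minor of $G$ with maximum degree at most δ, then $\mathrm{gap}_r(G)\ge\mathrm{gap}_r(H)/(\delta+1)$.*

## 5 GRAPHS WITH LARGE CUTSETS

We now identify minors that have a large gap.

**Definition 4** *A simple graph is* $(n,\Delta,K)$-dense *if it has at most $n$ nodes, maximum degree at most Δ, and at least $n\Delta/K$ edges. The parameters are positive reals, so $K\ge2$.*

**Proposition 3** *There is an absolute integer $k$ such that, if $r\ge2$ and $G$ has an $(n,\Delta,K)$-dense minor with $\Delta\ge(Kr)^k$, then $\mathrm{gap}_r(G)\ge n/K^k$.*

The next theorem says that our two sources of error account for the whole cutset, up to a factor that depends only on the width.

**Theorem 3** *For every integer $k\ge1$ there is a constant $b$ with the following property. Let $w\ge1$, $Q=(w+1)^b$ and $\tau=\tau_w(G)\ge1$. Then at least one of the following holds:*

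- *$\nu_w(G)\ge\tau/Q$;*
- *$G$ has an $(n,\Delta,K)$-dense minor with $n\ge\tau/Q$, $K\le Q$ and $\Delta\ge(K(w+1))^k$.*

The closest earlier result is the tight Erdős–Pósa theorem of Cames van Batenburg, Huynh, Joret, and Raymond (2019). For a fixed planar minor, it bounds the covering number by $O(\nu\log\nu)$, where ν is the packing number. Their proof also contracts pieces of the graph and examines the density of the result, from which it extracts a small clique minor. The logarithm is unavoidable in a statement about packing alone. Theorem 3 avoids it by keeping the dense minor, and by making its size proportional to the cutset.

## 6 THE CONSTANT IN THE EXPONENT

The constant α produced by our proofs is large, so Theorem 1 determines only the order of the exponent. For larger domains, a different construction has no loss that depends on ω.

**Theorem 4** *For every $\Delta\ge2$ and $0<\varepsilon\le1$ there is an integer $q=2^{O(\Delta/\varepsilon^2)}$ with the following property. Let $G$ have $n$ vertices and maximum degree at most Δ, and let $d>q$. Then some model on $G$ with domain size $d$ has, for every $\omega\ge1$, no $B_\omega$-certificate of size less than*

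$$(d-q)^{\tau_\omega(G)-\varepsilon n}.$$

For large $d$, depending only on Δ and ε, this is at least $d^{\tau_\omega(G)-2\varepsilon n}$, which should be compared with (1). The construction has many equivalent values. It relies on the search branching on individual values, as the algorithm of Choi et al. does.

## 7 CONCLUSION

We have shown that the reduced search space of node splitting has the optimal order of exponent on every structure, for fixed width and worst-case parameters. Dynamic splitting and cost shifting do not change this. Any fixed level of the sum-of-squares hierarchy is matched, up to a constant factor in the exponent, by cutset conditioning at a polynomially larger width.

The results cannot extend as stated to AND/OR search (Marinescu & Dechter, 2009), which solves disjoint components separately. They show that a better worst-case order of exponent needs some mechanism beyond instantiation and these bounds. We leave open whether the factor $(\omega+1)^\alpha$ in Theorem 1 can be replaced by an absolute constant.

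## A PROOFS

### A.1 BOUNDS AND CERTIFICATES

A random assignment to the copies in a split graph is *balanced* if all copies of each vertex have the same marginal distribution. Its expected value does not depend on the cost shift. That expected value is therefore a lower bound on the bound given by the split graph, under every shift.

We also use *substitution*. Suppose that each new variable is a $\pm1$-valued function of at most $j$ old variables. Then a pseudo-expectation of level $jr$ on the old variables induces one of level $r$ on the new variables.

**Lemma 1** *For binary models and $\omega\ge1$, we have $S_{\omega+1}(\mathbf z)\le B_\omega(\mathbf z)$.*

**Proof of Lemma 1** Take a pseudo-expectation of level $\omega+1$, and a tree decomposition of width at most ω of a split graph. Give each bag the distribution of its underlying variables, with copies of one variable set equal. These distributions agree on intersections, so they extend along the tree to a joint distribution. It is balanced and has expected value $\tilde E\theta^{\mathbf z}$. □

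**Proof of Proposition 1** A graph of treewidth greater than $\omega\ge1$ has a 2-connected block $H$ of treewidth greater than ω. We first construct a model on $H$.

Fix an edge $st$, and call the other edges *ordinary*. The vertices of a 2-connected graph can be ordered with $s$ first and $t$ last, so that every other vertex has an earlier and a later neighbor (Lempel, Even, & Cederbaum, 1967). Direct the ordinary edges forward, and direct $st$ from $t$ to $s$. Every edge now lies on a directed cycle. The positive circulations thus form a nonempty open subset of the space of real circulations.

Let $A$ be a nonempty proper subset of the edges at a vertex $v$. As $H-v$ is connected, some undirected cycle through $v$ uses exactly one edge of $A$. The net flow into $v$ through $A$ is therefore a nonzero linear functional on circulations. Choose a positive circulation $c$ on which none of these finitely many functionals vanishes, and set

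$$\theta_H(\mathbf x)=c_{ts}[x_s\ne x_t]-\sum_{uv\text{ ordinary}}c_{uv}[x_u\ne x_v].$$

Every cut separating $s$ from $t$ has ordinary weight at least $c_{ts}$. So the maximum of $\theta_H$ is 0, and both constant assignments attain it.

Consider a split graph of $H$ in which the edges of some vertex lie on at least two copies. We claim that its maximum is positive. Let $s',t'$ be the ends of the edge $st$ in this graph. If the claim fails, every cut separating them has ordinary weight at least $c_{ts}$. By the max-flow min-cut theorem, the ordinary edges then carry a flow $g$ of value $c_{ts}$ from $s'$ to $t'$, with $|g_e|\le c_e$.

Identifying copies makes $g$ a flow from $s$ to $t$ in $H$. The ordinary edges leaving a nonempty proper prefix of the order have total weight exactly $c_{ts}$, so $g$ saturates all of them in the forward direction. Every ordinary edge leaves some prefix, and hence $g=c$ on ordinary edges. Thus $c$ is conserved at every copy, contrary to its choice. This proves the claim. There are finitely many ways to distribute the edges among copies, so these maxima are all at least some $\gamma_H>0$.

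Now take $\nu=\nu_\omega(G)$ disjoint such subgraphs, and let θ be the sum of their models, so that $\theta^\star=0$. Consider the $2^\nu$ assignments that are constant on each subgraph and equal to $+1$ elsewhere. Suppose that one of them, $\mathbf x$, extends $\mathbf z$, and that $Z$ misses one of the subgraphs $H$.

Any split graph of $G-Z$ of treewidth at most ω separates the edges of $H$ at some vertex. Give the copies of vertices of $H$ an assignment of value at least $\gamma_H$, negated with probability $1/2$. Let all other copies follow $\mathbf x$. This is balanced, so $B_\omega(\mathbf z)\ge\gamma_H>0$. A closed instantiation that is compatible with one of our $2^\nu$ assignments must therefore meet every subgraph, and is then compatible with only one. □

**Proof of Proposition 2** Substitute the constants $\mathbf z$ into an optimal pseudo-expectation. The affected terms have total absolute coefficient at most $|Z|$, and all moments of degree at most two lie in $[-1,1]$. Hence

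$$S_r(\mathbf z)\ge S_r(\emptyset)-2|Z|. \tag{2}$$

A closed instantiation thus fixes at least $\mathrm{gap}_r(G)/2$ variables, which gives the first claim.

For the second, represent the nodes of $H$ by disjoint trees in $G$, and its edges by edges between the trees. Minimal such trees have maximum degree at most δ. Given a normalized model on $H$, put each $J_{uv}$ on its representing edge and each $h_v$ on one vertex of its tree. Put coefficient 1 on every tree edge.

Making a nonconstant tree constant gains at least 2 on its edges and loses at most 2 elsewhere. So the new optimum is the old optimum plus the number of tree edges. Substituting $x_v$ for every vertex in the tree of $v$ shows that $S_r(\emptyset)$ grows by at least as much. Dividing by $\delta+1$ normalizes the model. □

### A.2 MINORS WITH A LARGE GAP

Consider equations $x^{T_j}=b_j$, where $x^T=\prod_{v\in T}x_v$ and $b_j=\pm1$. For a set $F$ of equations, let $\partial F$ be the set of variables occurring an odd number of times, and let $b(F)=\prod_{j\in F}b_j$. We write $\oplus$ for symmetric difference. The next lemma is due to Grigoriev (2001) and Schoenebeck (2008); we include its short proof.

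**Lemma 2** *Let $t\ge1$ and $R\ge2$. Suppose that $\partial F\ne\emptyset$ when $0<|F|\le2t$, and that $|\partial F|>2R$ when $t<|F|\le2t$. For $|S|\le2R$, set $\tilde Ex^S=b(F)$ if $S=\partial F$ with $|F|\le t$, and $\tilde Ex^S=0$ otherwise. Then $\tilde E$ is a pseudo-expectation of level $R$.*

**Proof of Lemma 2** The first hypothesis makes $F$ unique. Call sets $S,S'$ of size at most $R$ equivalent if $S\oplus S'=\partial F$ with $|F|\le t$. This relation is transitive. Indeed, combining two witnesses gives a set of at most $2t$ equations whose boundary has size at most $2R$, and which therefore has at most $t$ equations.

Fix $S_0$ in each class, and let $\sigma_S=\tilde Ex^{S\oplus S_0}$ for $S$ in that class. Then $\tilde Ex^Sx^{S'}$ is $\sigma_S\sigma_{S'}$ within a class, and 0 between classes. So $\tilde E(\sum_Sf_Sx^S)^2$ is the sum over the classes of $(\sum_Sf_S\sigma_S)^2$. □

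**Lemma 3** *For each $r\ge2$ there is a planar graph $\Pi_r$, with $O(r^2)$ nodes and maximum degree at most 6, such that $m$ disjoint copies of $\Pi_r$ have $\mathrm{gap}_r\ge cm$. Here $c>0$ is an absolute constant.*

**Proof of Lemma 3** We use Tseitin's parity contradiction. Let $R=3r$ and $h=6R+1$. Replace each point of the $h\times h$ grid by two adjacent nodes, one taking the north and east edges and the other the south and west edges. The result Γ is planar and connected, and has maximum degree 3. Its nodes are partitioned into $h$ row paths, and also into $h$ column paths. Every row meets every column.

If fewer than $h/3$ edges leave a set of nodes, then some column and more than $2h/3$ rows are uncut. These all lie on one side, which thus has more than two thirds of the nodes.

Give each edge a variable $y_e\in\{0,1\}$, and each node $j$ the equation $\sum_{e\ni j}y_e\equiv\beta_j\pmod2$, where exactly one $\beta_j$ is 1 and the others are 0. The system has no solution. Written in $\pm1$ variables, it satisfies Lemma 2 with $t=|V(\Gamma)|/3$. Add a variable $a_j\in\{0,1\}$ for each node, and consider

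$$\theta=-\sum_j\Big(\sum_{e\ni j}y_e-2a_j-\beta_j\Big)^2 .$$

Then $\theta^\star\le-1$. Substituting $a_j=[\sum_{e\ni j}y_e\ge2]$ turns the $j$th square into the indicator that equation $j$ fails, whose pseudo-expectation is 0. So $S_r(\emptyset)\ge0$.

Let $\Pi_r$ be the graph of θ. Drawing $a_j$ at node $j$ and $y_e$ at the midpoint of $e$ shows that it is planar, and its degrees are at most 6. In $\pm1$ variables, θ is normalized by dropping its constant term and dividing by an absolute constant. For $m$ copies, we substitute the same variables into each. □

**Proof of Proposition 3** We place a random parity system inside the dense minor. Let

$$\pi=2^{-13}/K,\qquad D=\lceil\pi\Delta/(2K)\rceil,\qquad\kappa=\Delta/D,$$

so that $1\le\kappa\le2^{14}K^2$. Taking $k$ large makes $D$ exceed any prescribed polynomial in $K$ and $r$.

*Choosing variables.* At least $n/K$ nodes have degree at least $\Delta/K$, since the degrees sum to at least $2n\Delta/K$. Declare each node a *variable* independently with probability π. A node of degree at least $\Delta/K$ is a *candidate* if it is not a variable and has at least $D$ variable neighbors. By Chebyshev's inequality, such a node fails to be a candidate with probability at most $\pi+4K/(\pi\Delta)\le1/8$. By Markov's inequality, some outcome has at most $4\pi n$ variables and at least $n/(2K)$ candidates. Fix this outcome.

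*Choosing equations.* Each candidate fixes $D$ variable neighbors and makes three independent uniform draws from them. A set of $f\le24r$ candidates is *crowded* if it is connected through shared variables and draws at most $7f/4$ distinct variables. We discard a candidate if

- its draws are not distinct;
- its variables receive at least $90\kappa$ draws in total from other candidates; or
- it belongs to a crowded set.

The first event has probability at most $3/D$. The second has probability at most $1/10$, since the expected number of such draws is at most $9\kappa$.

For the third, list a crowded set starting from the given candidate, so that each later member has a *link*: a draw equal to a draw of an earlier member. Expose the draws member by member, with the link first. At least $5f/4$ draws repeat an earlier value, so at least $f/4$ draws other than links do. Their positions can be chosen in at most $8^f$ ways, and each repeats with conditional probability at most $3f/D$. Summed over all choices of the next member and its link, the conditional probability that the link repeats is at most $3f\cdot\Delta\cdot3/D=9f\kappa$. For large $k$, the third event therefore has probability at most

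$$\sum_{f=1}^{24r}\Big(72f\kappa\,(3f/D)^{1/4}\Big)^f\le\sum_{f\ge1}20^{-f}=\frac1{19}.$$

So some outcome keeps $m\ge n/(4K)$ candidates. Each variable is drawn by at most $91\kappa$ of them. A nonempty set $F$ of at most $24r$ of them draws more than $7|F|/4$ variables, since each of its connected components does. Counting the variables drawn exactly once gives

$$|\partial F|>2\cdot\tfrac74|F|-3|F|=|F|/2. \tag{3}$$

*The model.* For each remaining candidate $j$, let $\ell_1,\ell_2,\ell_3$ be its three variables multiplied by independent random signs. Put a $\pm1$ variable $a_j$ on the candidate itself, with the term $a_j(2+\ell_1+\ell_2+\ell_3)$. The maximum of this term over $a_j$ is

$$|2+\ell_1+\ell_2+\ell_3|=\tfrac94+\tfrac34\sum_i\ell_i+\tfrac14\sum_{i<i'}\ell_i\ell_{i'}-\tfrac14\ell_1\ell_2\ell_3. \tag{4}$$

For a fixed assignment to the variables, these $m$ quantities are independent, lie in $[1,5]$, and have mean $9/4$. By Hoeffding's inequality, their sum exceeds $19m/8$ with probability at most $e^{-m/512}$. There are at most $4\pi n\le m/512$ variables. So some choice of signs gives $\theta^\star\le19m/8$.

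Now impose the equations $\ell_1\ell_2\ell_3=-1$. By (3), Lemma 2 applies with $R=3r$ and $t=12r$. The linear and quadratic monomials in (4) have pseudo-expectation zero. Otherwise, one or two variables of equation $j$ would form $\partial F$ with $|F|\le t$. Then $F$ or $F\oplus\{j\}$ would have a boundary of size one. By (3) it would be a single equation, but a single equation has a boundary of size three.

Substituting the maximizing $a_j$ thus gives $S_r(\emptyset)\ge5m/2$, for a gap of at least $m/8$. Dividing by $91\kappa$ normalizes the model. Its graph is a minor of $G$ with maximum degree at most $91\kappa$. By Proposition 2,

$$\mathrm{gap}_r(G)\ge\frac{m}{8\cdot91\kappa\cdot92\kappa}=\Omega(n/K^5).$$

Since $K\ge2$, this is at least $n/K^k$ for large $k$. □

### A.3 THE GRAPH THEOREM

**Proof of Theorem 3** Let $X$ be a smallest $w$-cutset, and write $\nu=\nu_w(G)$. We try to separate $X$ into small groups, an idea used for approximation by Gupta, Lee, Li, Manurangsi, and Włodarczyk (2019). If every component of $G-Y$ contains at most $s$ vertices of $X$, then

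$$\tau\le|Y|+s\nu. \tag{5}$$

Indeed, at most ν components have treewidth greater than $w$, and deleting their vertices of $X$ leaves treewidth at most $w$.

Set $K_1=16(w+2)$ and $\Delta_1=(K_1(w+1))^k$.

*Step 1: limiting the neighborhoods of components.* We use the sweep of a tree decomposition familiar from Robertson and Seymour (1986). Root a decomposition of $G-X$ of width at most $w$. Let $G_t$ be the subgraph induced by the bags at or below $t$. We will record *pieces* and join them to vertices of $X$. A vertex of $X$ is *available* while it is joined to fewer than $\Delta_1$ pieces.

Start with $Y_1=\emptyset$, and process each node $t$ after its children. If some component of $G_t-Y_1$ has at least $\Delta_1$ available neighbors, record one such component as a piece. Join it to exactly $\Delta_1$ of these neighbors, and add the bag of $t$ to $Y_1$.

Once $t$ has been processed, every component of $G_t-Y_1$ has fewer than $\Delta_1$ available neighbors. This follows by induction, since deleting the bag of $t$ confines each component to the subgraph of one child. The pieces are also disjoint. A new piece avoids the bag of each node $t'$ at which a piece was recorded earlier. If it met $G_{t'}$, it would lie inside $G_{t'}$, contradicting the property just shown.

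Let there be $p$ pieces. Contracting them and keeping the recorded joins gives a bipartite minor with $p\Delta_1$ edges and maximum degree at most $\Delta_1$. In particular $p\le\tau$. If $p\ge\tau/(8(w+2))$, this minor is $(2\tau,\Delta_1,K_1)$-dense, and we are done.

Otherwise, let $X_1$ be the set of vertices still available. At most $p$ vertices are unavailable, so

$$|Y_1|+|X\setminus X_1|\le p(w+2)<\tau/8.$$

Call the components of $G-X-Y_1$ *connectors*. Each has fewer than $\Delta_1$ neighbors in $X_1$.

*Step 2: a small minor of bounded degree.* Build a simple graph $M$ on $X_1$ greedily, keeping its degrees at most $\Delta_1$. We may add $uv$ if it is an edge of $G$. We may also add it if an unused connector is adjacent to both ends, and that connector then becomes used. Continue until no edge can be added. The graph $M$ is a minor of $G$. If at least $\tau/8$ of its vertices have degree $\Delta_1$, then it is $(\tau,\Delta_1,16)$-dense, and we are done.

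Otherwise, let $X_2$ be the set of vertices of smaller degree. Form a minor $H_0$ whose nodes are $X_2$ and the contracted used connectors. Its edges are the edges of $M$ inside $X_2$ that were added as edges of $G$, and all adjacencies between used connectors and $X_2$. By maximality of $M$:

> (∗) If two vertices of $X_2$ are adjacent in $G$ or share a connector, then in $H_0$ they are adjacent or share a used connector.

The graph $M$ has at most $\tau\Delta_1/2$ edges. So $H_0$ has at most $\tau\Delta_1$ nodes and at most $\tau\Delta_1^2/2$ edges. Let $\delta=8\Delta_1^2$, and delete the fewer than $\tau/8$ vertices of $X_2$ whose degree in $H_0$ exceeds δ. Call the remaining set $X_3$ and the remaining graph $H$. It has maximum degree at most δ, and each of its edges has an end in $X_3$.

Suppose that deleting a set $F$ of edges from $H$ leaves components of at most $s'$ nodes. Let $Y$ consist of $Y_1$, of $X\setminus X_3$, and of one end in $X_3$ of each edge of $F$. On a path in $G-Y$, consecutive vertices of $X$ are adjacent or share a connector. By (∗), they are joined in $H$ by an edge or through a used connector. These edges are not in $F$, since none of their ends in $X_3$ lies in $Y$. Each component of $G-Y$ thus has at most $s'$ vertices of $X$, and (5) gives

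$$\tau\le3\tau/8+|F|+s'\nu. \tag{6}$$

*Step 3: clustering.* Define

$$L=8\delta\Delta_1,\qquad\mu=2\delta(w+1)(L+1),\qquad K=8\mu\delta\Delta_1(L+1),$$

$$s=(K(w+1))^k,\qquad s'=(L+1)s.$$

For fixed $k$, all of these are polynomially bounded in $w+1$.

Partition $H$ into parts of at most $s$ nodes so as to minimize the number of *cut edges*, those between different parts. We may assume that the parts are connected.

A graph with $u$ nodes and treewidth at most $w$ has a set of at most $(w+1)u/s$ nodes whose deletion leaves components of at most $s$ nodes. To see this, run the sweep of Step 1, recording a component when it has more than $s$ nodes. The recorded pieces are again disjoint, so there are at most $u/s$ of them. We obtain:

> (∗∗) If $U$ is a union of parts and $H[U]$ has treewidth at most $w$, then at most $\delta(w+1)|U|/s$ cut edges lie inside $U$.

Otherwise, repartitioning $U$ into the deleted nodes, taken singly, and the remaining components would give fewer cut edges.

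Call a part *large* if it has more than $s/2$ nodes, and *small* otherwise. Two small parts are not adjacent, as they could be merged. Set aside the small parts that have no neighbors. Assign every other small part to an adjacent large part. A large part and the small parts assigned to it form a connected *group*. Choose the assignment that minimizes the sum of the squared group sizes. There are at most $2\tau\Delta_1/s$ groups.

Let $F_1$ consist of the cut edges that have an end in the large part of a group with more than $Ls$ nodes. Then

$$|F_1|\le\frac{\tau\Delta_1}{Ls}\cdot\delta s=\tau/8.$$

Call a group *oversized* if it has more than $s'$ nodes. Every cut edge with an end in an oversized group belongs to $F_1$. This is clear if that end is in the large part. If it is in a small part $P$, then the other end is in a large part. The group of this large part has more than $s'-|P|\ge Ls$ nodes, since otherwise moving $P$ to it would reduce the sum of squares.

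Among the groups that are not oversized, take a maximal collection of disjoint pairs such that the union of each pair induces treewidth greater than $w$. As $H$ is a minor of $G$, there are at most ν pairs. Let $F_2$ be the set of edges leaving the groups in these pairs, so that $|F_2|\le2\nu\delta s'$. Call a group *good* if it is neither oversized nor paired, and let $F_3$ be the set of edges between distinct good groups. By maximality and (∗∗), at most μ edges join any two good groups.

Deleting $F_1\cup F_2\cup F_3$ leaves components of at most $s'$ nodes. By (6),

$$\tau/2\le|F_3|+(2\delta+1)s'\nu.$$

If $|F_3|<\tau/4$, then $\nu\ge\tau/(4(2\delta+1)s')$, which is the first outcome. Otherwise, contract the good groups and delete the rest of $H$. The resulting simple graph has at most $n=2\tau\Delta_1/s$ nodes and maximum degree at most $\Delta=\delta s'$. It has at least $\tau/(4\mu)=n\Delta/K$ edges. Since $\Delta\ge s=(K(w+1))^k$, this is the second outcome. □

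### A.4 THE SEARCH LOWER BOUNDS

**Proof of Theorem 1** Assume $\tau=\tau_\omega(G)\ge1$. Apply Theorem 3 with $w=\omega$ and the integer $k$ of Proposition 3. In the first outcome, Proposition 1 gives the lower bound $2^{\tau/Q}$.

In the second, Proposition 3 gives $\mathrm{gap}_{\omega+1}(G)\ge\tau/Q^{k+1}$. Every $B_\omega$-certificate is an $S_{\omega+1}$-certificate by Lemma 1, so Proposition 2 gives the lower bound $2^{\tau/(2Q^{k+1})}$. □

**Proof of Theorem 2** We use the polynomial grid-minor theorem in the following form. There is a polynomial $f$ such that every graph of treewidth at least $f(t)$ contains every $t$-vertex planar graph as a minor (Chekuri & Chuzhoy, 2016; see also Theorem 4.1 of Cames van Batenburg et al., 2019).

Choose $w\ge r$, polynomial in $r$, so that treewidth greater than $w$ forces a $\Pi_r$ minor. We may assume $\tau_w(G)\ge1$, and apply Theorem 3 with the integer $k$ of Proposition 3. In the first outcome, at least $\tau_w(G)/Q$ disjoint copies of $\Pi_r$ form a minor of $G$, and we use Lemma 3 and Proposition 2. In the second we use Proposition 3. As $\tau_w$ is nonincreasing in $w$, both outcomes give

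$$\mathrm{gap}_r(G)\ge2\tau_W(G)/W \tag{7}$$

for $W=r^\alpha$ and a large integer constant α. Proposition 2 completes the proof. □

**Proof of Corollary 1** Condition 1 implies Condition 2 by (1). Condition 2 implies Condition 3 by Lemma 1. Condition 3 implies Condition 1 by Theorem 2. □

**Proof of Theorem 4** Let $\eta=\varepsilon/3$, $\ell=\lceil1/\eta\rceil$ and $p=\lceil2^{\Delta/\eta^2}\rceil$. For a set $F$ of edges, let $V(F)$ be its set of ends and $\rho(F)$ its cycle rank.

*Random offsets.* We use random difference constraints, as in integrality gaps for unique games (Charikar, Makarychev, & Makarychev, 2009). Orient the edges, and give each edge $uv$ an independent uniform offset $o_{uv}\in\mathbb Z_p$. Call $F$ *consistent* if some labeling $a$ has $a_v-a_u=o_{uv}$ on $F$. This happens with probability $p^{-\rho(F)}$. There are at most $2^{\Delta n/2}$ edge sets, so we can fix offsets for which every consistent $F$ has $\rho(F)<\eta^2n$.

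Call a consistent $F$ *profitable* if $|F|>(1+\eta)|V(F)|$. Take a maximal collection of vertex-disjoint profitable sets, and let $U$ be the set of their vertices. Their union is consistent and has cycle rank at least $\eta|U|$. Hence $|U|<\eta n$, and $G-U$ has no profitable set.

*The model.* Each value of a vertex *selects* some of its incident edges. A vertex $v\notin U$ has the following values.

- A *label value* consists of a label in $\mathbb Z_p$ and a set of selected edges. Its unary term is $-(1+\eta)$.
- A *cycle value* consists of a sign and a cycle through $v$ in $G-U$ of length at most ℓ. It selects the two edges of that cycle at $v$. Its unary term is 1.
- All other values are *idle*. They select nothing, and their unary term is 0.

Vertices of $U$ have only idle values. At most $q=p2^\Delta+2\Delta^\ell$ values of a vertex are not idle.

An edge is *legal* in three cases.

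- Neither end selects it. Its term is 0.
- Both ends select it with label values that satisfy its offset. Its term is 1.
- Both ends select it with values for the same cycle, and their signs are equal, except that they must differ on one fixed edge of that cycle. Its term is 0.

An illegal edge has the term $-(|E|+n+1)$, which makes θ negative. An assignment with only legal edges uses no cycle value, since the signs cannot be satisfied around a cycle. Its selected edges form a consistent set $F$ in $G-U$, so its value is at most $|F|-(1+\eta)|V(F)|\le0$. Thus $\theta^\star=0$, and all idle assignments attain it.

*The bound.* Let $\mathbf z$ use only idle values, with $|Z|<\tau_\omega(G)-\varepsilon n$. We show that $\mathbf z$ is not closed. Take a split graph of $G-Z$ of treewidth at most ω. Let $H=G-Z-U$, and let $H'$ be the corresponding part of the split graph. A cycle of $H$ is *broken* if its two edges at some vertex lie on different copies. In the assignments below, all copies of an unmentioned vertex take one fixed idle value.

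Suppose first that a cycle $C$ of length at most ℓ is broken. Its edges form paths in $H'$, so their sign constraints can be satisfied. Give all copies of its vertices cycle values for $C$ that satisfy these constraints, and flip all signs with probability $1/2$. This is balanced and has value $|C|\ge3$.

Suppose now that no such cycle is broken. While two copies of one vertex lie in different components of $H'$, identify them. This does not increase the treewidth or break a cycle. Any balanced assignment to the new graph induces one to the old graph, with the same value. At the end, the components of $H'$ correspond to those of $H$.

Let $T$ be a spanning forest of $H'$, with one tree for each component, and let $F$ be its image in $H$. Then $\rho(F)=|V(H')|-|V(H)|$, which is at least the number of vertices that are still split. Deleting these vertices from $H$ leaves a subgraph of $H'$. Therefore

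$$\rho(F)\ge\tau_\omega(G)-|Z|-|U|.$$

Every cycle of $F$ is broken, since $T$ is a forest, and so has length greater than ℓ. Let $F_0$ be the union of the components of $F$ that contain a cycle. There are at most $n/\ell\le\eta n$ of them, so $|F_0|-|V(F_0)|\ge\rho(F)-\eta n$.

Give each copy of each $v\in V(F_0)$ a label value that selects the edges of $F_0$ at $v$. Choose the labels to satisfy the offsets on $T$, starting from a uniform label at the root of each tree. Every label is uniform, so the assignment is balanced. All edges are legal, and the value is

$$|F_0|-(1+\eta)|V(F_0)|\ \ge\ \rho(F)-2\eta n\ \ge\ \tau_\omega(G)-|Z|-\varepsilon n\ >\ 0.$$

In both cases the positive margin is independent of the split graph, so $B_\omega(\mathbf z)>0$.

Finally, draw an assignment uniformly from $d-q$ idle values at each vertex. A closed instantiation is compatible with it with probability at most $(d-q)^{-(\tau_\omega(G)-\varepsilon n)}$. A certificate covers it with probability 1, which proves the theorem. □

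## B ARBITRARY DAGS

The observed children of Section 2 are not essential. If every family of a binary network has at most $r$ variables, we can apply Definitions 2 and 3 to $\log Pr$ in place of θ.

**Corollary 2** *There is an absolute constant $\alpha'$ with the following property. Let $r\ge2$ and $W'=r^{\alpha'}$. Every DAG with families of size at most $r$ and moral graph $M$ has positive CPTs over binary variables for which, with no evidence, every $S_r$-certificate has size at least $2^{\tau_{W'}(M)/W'}$.*

**Proof of Corollary 2** Let $G$ be the underlying undirected graph of the DAG, with $n$ vertices, and let $W$ be as in (7). Take a smallest $W$-cutset $X$ of $G$, and let $X'$ consist of $X$ and its parents. Every edge of $M-X'$ lies in the family of a vertex outside $X$.

In a tree decomposition of $G-X$, replace each bag by the union of the families of its members, minus $X'$. The bags containing a vertex remain connected, because each of its children shared a bag with it. This gives a tree decomposition of $M-X'$, so

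$$\tau_{r(W+1)}(M)\le r\,\tau_W(G). \tag{8}$$

Let θ attain $\gamma=\mathrm{gap}_r(G)$. If $\gamma=0$, the claim is trivial by (7) and (8). Otherwise set $\lambda=\gamma/(4n)\le1/2$. For a variable $v$ with parent instantiation $\mathbf u$, define

$$Pr(x_v\mid\mathbf u)=\tfrac12\Big(1+\lambda x_v\big(h_v+\sum_{u\to v}J_{uv}x_u\big)\Big).$$

These are positive CPTs, since θ is normalized. We have $\log Pr=-n\log2+\lambda\theta+\sum_v\phi_v$, where each $\phi_v$ depends on one family and $|\phi_v|\le\lambda^2$.

By (2), the bound at $\mathbf z$ exceeds the optimum by at least $\lambda(\gamma-2|Z|)-2n\lambda^2=\lambda(\gamma/2-2|Z|)$. A closed instantiation therefore fixes at least $\gamma/4$ variables, and every certificate has size at least $2^{\gamma/4}$. The claim follows from (7) and (8). □
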